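# A Short Proof of the Consistency of the Blocked Neural Network Estimator

Claude

*Autonomous unpublished manuscript*

Sarishvili, Andersson, Franke, and Kroisandt (2006) proved that least squares training of a blocked neural network gives consistent estimates of the weights and time lags in an additive time series model. We give a simpler proof. The residual of a blocked network is an integral of a function of the weights times a function of the data. The uniform law of large numbers behind the result then follows from the scalar ergodic theorem and dominated convergence, with no covering of the parameter space, no equicontinuity estimate, and no truncation. The time series need only be stationary and ergodic, with a square integrable response.

## 1 Introduction

Consider a time series $Y_t=(y_t^1,\ldots,y_t^d)$, $t\in\mathbb Z$, whose $i$th component follows the additive model

$$y_t^i=\sum_{j=1}^d m_{ij}\big(y^j_{t-l_{ij}}\big)+\epsilon_t, \tag{1.1}$$

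with unknown functions $m_{ij}$ and unknown lags $l_{ij}\in\{1,\ldots,A\}$. Sarishvili et al. (2006), cited below as SAFK, fit a blocked network for every candidate lag vector and select the vector with the smallest training error. Their main result is that the weights and the lags are both estimated consistently. It rests on the uniform convergence of the training error (their theorem 2), which they prove with a truncation, Bernstein's inequality for mixing sequences, a finite net of weights, and a random Lipschitz bound.

The simplest earlier argument we know is the classical proof of the uniform law of large numbers (for versions, see Ranga Rao, 1962; Jennrich, 1969; Andrews, 1987). It needs no mixing, but it keeps the net. One shows that the expected oscillation of the loss over small balls is small, covers the parameter set by finitely many balls, applies a law of large numbers on each, and takes two successive limits. Quantitative results for additive classes use metric entropy (van de Geer, 2014).

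In this article, we replace that passage from local to uniform convergence by an identity from calculus. Two of the ideas involved are borrowed. The first is to write the squared error as a quadratic form and take the parameter outside, as Greenshtein and Ritov (2004) do for linear regression. The second is to bound a supremum by an integral and move the expectation inside. This is done for the Wasserstein distance on the line (e.g., Dedecker & Merlevède, 2017) and in statistical uses of Sobolev's inequality (e.g., Yoshida, 2011). Our contribution is lemma 1, which makes these ideas apply to the blocked network without any moment condition on its inputs.

## 2 An Integral Form of the Blocked Network

In a blocked network with $H$ hidden neurons, neuron $k$ reads a single coordinate $x^{j(k)}$ of the input $x\in\mathbb R^d$:

$$f(x,\theta)=b_0+\sum_{k=1}^H\beta_k\,\phi\big(\gamma_kx^{j(k)}+b_k\big),\qquad \phi(z)=\frac{e^z-1}{e^z+1}. \tag{2.1}$$

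Here $\theta$ collects all the weights, and a fixed slope in $\phi$ can be absorbed into them. The sigmoid satisfies $|\phi|\le1$, $\int|\phi'|=2$, and $\int|\phi''|=1$.

For $c\ge1$, let $B_c$ be the set of all $\theta$ with $|b_0|,|b_k|,|\beta_k|\le c$ for every $k$. The input weights $\gamma_k$ are unrestricted.

**Lemma 1.** *Given $c\ge1$, there are a $\sigma$-finite measure space $S$, a constant $C$, and measurable functions $a_\theta(s)$ and $V(x,y,s)$ such that for all $\theta\in B_c$, $x\in\mathbb R^d$, and $y\in\mathbb R$,*

$$y-f(x,\theta)=\int_S a_\theta(s)V(x,y,s)\,ds,\qquad |a_\theta|\le c,\qquad \int_S|V(x,y,s)|\,ds\le|y|+C. \tag{2.2}$$

**Proof.** For a neuron with weights $\beta,\gamma,b$ and input $\xi$, the fundamental theorem of calculus gives

$$\phi(\gamma\xi+b)=\phi(b)+\int_0^\gamma\xi\phi'(v\xi)\,dv+\int_0^\gamma\!\!\int_0^b\xi\phi''(v\xi+w)\,dw\,dv. \tag{2.3}$$

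The integrands contain no weights. Put $\chi_\gamma(v)=\mathbf 1\{v<\gamma\}-\mathbf 1\{v<0\}$, so that $\int_0^\gamma h=\int_{\mathbb R}\chi_\gamma h$. Then $y-f(x,\theta)$ is the sum of the following integrals $\int a_\theta V$, where the last three occur once for each neuron:

| Term | Domain | $a_\theta$ | $V$ | Bound on $\int\lvert V\rvert$ |
|---|---|---|---|---|
| Response | point | $1$ | $y$ | $\lvert y\rvert$ |
| Constant | point | $-b_0$ | $1$ | $1$ |
| First in 2.3 | point | $-\beta\phi(b)$ | $1$ | $1$ |
| Second in 2.3 | $\mathbb R$ | $-\beta\chi_\gamma(v)$ | $\xi\phi'(v\xi)$ | $2$ |
| Third in 2.3 | $\mathbb R\times[-c,c]$ | $-\beta\chi_\gamma(v)\chi_b(w)$ | $\xi\phi''(v\xi+w)$ | $2c$ |

Points have mass one, and the other domains carry Lebesgue measure. The last two bounds follow by substituting $z=v\xi$, and are trivial if $\xi=0$. Take $S$ to be the disjoint union of these domains. ∎

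## 3 Estimators of the Weights and the Lags

Fix $i$. For $L=(l_1,\ldots,l_d)$ in $\Pi=\{1,\ldots,A\}^d$, write $Y_{t-L}=(y^1_{t-l_1},\ldots,y^d_{t-l_d})$ and

$$D_N(L,\theta)=\frac1N\sum_{t=1}^N\big[y_t^i-f(Y_{t-L},\theta)\big]^2,\qquad D_0(L,\theta)=E\big[y_t^i-f(Y_{t-L},\theta)\big]^2 .$$

The weights are trained over nonempty compact sets $K_L$. The estimators are any measurable choices

$$\hat\theta_{N,L}\in\arg\min_{\theta\in K_L}D_N(L,\theta),\qquad \hat L_N\in\arg\min_{L\in\Pi}D_N(L,\hat\theta_{N,L}).$$

In SAFK, $K_L$ is the compact set $\Theta_H(c)$ on which consistency is established (see their remark 1, their lemma 1, and the proof of their theorem 3).

### 3.1 Consistency of the Estimated Weights

**Assumption 1.** For each $L\in\Pi$, the function $D_0(L,\cdot)$ has a unique minimizer $\theta_{0,L}$ on $K_L$.

**Assumption 2.** The process $(Y_t)$ is strictly stationary and ergodic, and $E(y_0^i)^2<\infty$.

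**Remark 1.** Both conditions follow from assumptions 1 to 3 of SAFK. The first is their identifiability condition. For the second, they assume that the lagged input process is stationary and ergodic, and $(Y_t)$ is recovered from it by shifting each coordinate by a fixed amount. Their regression function is bounded and their innovations have finite variance, so $E(y_0^i)^2<\infty$.

**Remark 2.** The function $D_N$ is continuous in $\theta$. So is $D_0$, by dominated convergence, since $|f|\le|b_0|+\sum_k|\beta_k|$. The suprema below may therefore be taken over countable dense sets and are measurable.

The only probabilistic limit theorem we use is the mean ergodic theorem (Walters, 1982, chapter 1): if $(Y_t)$ is stationary and ergodic and $W_t=h(Y_t,\ldots,Y_{t-A})$ is real valued and integrable, then $E|N^{-1}\sum_{t=1}^NW_t-EW_0|\to0$.

**Theorem 1.** *Under assumption 2, for every $L\in\Pi$ and $c\ge1$,*

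$$E\sup_{\theta\in B_c}|D_N(L,\theta)-D_0(L,\theta)|\to0\qquad\text{as }N\to\infty .$$

**Proof.** Put $V_t(s)=V(Y_{t-L},y_t^i,s)$. By lemma 1 and Tonelli's theorem,

$$\iint E|V_0(s)V_0(u)|\,ds\,du\le E\big(|y_0^i|+C\big)^2<\infty. \tag{3.1}$$

For almost every $(s,u)\in S\times S$, we may thus define

$$G_N(s,u)=\frac1N\sum_{t=1}^NV_t(s)V_t(u)-E\big[V_0(s)V_0(u)\big].$$

Squaring the identity in equation 2.2 and using Fubini's theorem gives

$$D_N(L,\theta)-D_0(L,\theta)=\iint a_\theta(s)\,a_\theta(u)\,G_N(s,u)\,ds\,du .$$

Since $|a_\theta|\le c$ and $G_N$ does not depend on $\theta$,

$$E\sup_{\theta\in B_c}|D_N(L,\theta)-D_0(L,\theta)|\le c^2\iint E|G_N(s,u)|\,ds\,du. \tag{3.2}$$

The integrand tends to zero almost everywhere by the ergodic theorem. It is at most $2E|V_0(s)V_0(u)|$, which is integrable by equation 3.1. Dominated convergence completes the proof. ∎

Every bounded set of weights lies in some $B_c$, and convergence in mean implies convergence in probability. Theorem 1 therefore contains theorem 2 of SAFK. As $\Pi$ is finite, it also shows that

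$$\Delta_N=\max_{L\in\Pi}\,\sup_{\theta\in K_L}|D_N(L,\theta)-D_0(L,\theta)|$$

tends to zero in probability. What remains is the standard comparison of minima, which goes back to Wald (1949). We give it in full.

**Corollary 1.** *Under assumptions 1 and 2, $\hat\theta_{N,L}\to\theta_{0,L}$ in probability for every $L\in\Pi$.*

**Proof.** From $D_N(L,\hat\theta_{N,L})\le D_N(L,\theta_{0,L})$, we get $D_0(L,\hat\theta_{N,L})\le D_0(L,\theta_{0,L})+2\Delta_N$. Let $\delta>0$. By continuity, compactness, and assumption 1, there is $\eta>0$ such that $D_0(L,\theta)\ge D_0(L,\theta_{0,L})+\eta$ whenever $\theta\in K_L$ and $\|\theta-\theta_{0,L}\|\ge\delta$. Hence

$$\operatorname{pr}\big(\|\hat\theta_{N,L}-\theta_{0,L}\|\ge\delta\big)\le\operatorname{pr}(2\Delta_N\ge\eta)\to0. \qquad ∎$$

### 3.2 Consistency of the Estimated Lags

The following condition is assumption 4 of SAFK, and the conclusion is their theorem 3.

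**Assumption 3.** The function $L\mapsto D_0(L,\theta_{0,L})$ has a unique minimizer $L_0$ on $\Pi$.

**Theorem 2.** *Under assumptions 1 to 3, $\operatorname{pr}(\hat L_N=L_0)\to1$.*

**Proof.** Since $\Pi$ is finite, there is $\eta>0$ with $D_0(L,\theta_{0,L})\ge D_0(L_0,\theta_{0,L_0})+\eta$ for all $L\ne L_0$. For every $L$, the minima of $D_N(L,\cdot)$ and $D_0(L,\cdot)$ over $K_L$ differ by at most $\Delta_N$. Hence $\operatorname{pr}(\hat L_N\ne L_0)\le\operatorname{pr}(2\Delta_N\ge\eta)\to0$. ∎

## 4 Example

The proof is now complete. The following example shows that the restriction to compact $K_L$, which we share with SAFK, cannot simply be dropped. On a closed unbounded set of weights, both estimators can fail even though the population minimizers are unique.

Take $d=1$, $A=2$, $H=2$, and $y_t=\phi(y_{t-1})+\epsilon_t$ with independent standard normal innovations. Since $|\phi|\le1$, this Markov chain satisfies Doeblin's condition. It therefore has a stationary version that is ergodic and exponentially $\beta$-mixing (Doukhan, 1994). Put

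$$\psi_n(x)=e^{n^2/2}\big(1+\phi(nx-n^2)\big).$$

Since $0<\psi_n(x)\le2e^{nx-n^2/2}$, we have $\psi_n\to0$ uniformly on every half-line $(-\infty,r]$. On the other hand, $E\psi_n(y_0)^2\ge e^{n^2}\operatorname{pr}(\epsilon_0\ge n+1)\to\infty$.

Let $\Theta$ consist of one weight vector $\theta_*$ for the function $-\phi$, together with the evident weight vectors for $\phi\pm\psi_n$, $n\ge n_0$. This set is closed and discrete. For large $n_0$, the point $\theta_*$ is the unique minimizer of $D_0(L,\cdot)$ on $\Theta$ for both lags. With $\rho=E[\phi(y_1)-\phi(y_0)]^2>0$,

$$D_0(1,\theta_*)-\rho=D_0(2,\theta_*)=1+E[\phi(y_1)+\phi(y_0)]^2>1,$$

so $L_0=2$.

Now train over $\Theta$. For lag 1, letting $n\to\infty$ gives $\inf_\Theta D_N(1,\cdot)\le N^{-1}\sum_t\epsilon_t^2$, which tends to 1.

For lag 2, put $e_t=y_t-\phi(y_{t-2})$. Since $Ee_t^2=1+\rho$, monotone convergence provides $r>0$ such that

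$$U_t=(|e_t|-1/r)_+^2\,\mathbf 1\{y_{t-2}\le r\}$$

has mean greater than 1. Choose $n_0$ so large that also $\psi_n\le1/r$ on $(-\infty,r]$ for all $n\ge n_0$. Then

$$\inf_\Theta D_N(2,\cdot)\ge\min\Big\{D_N(2,\theta_*),\ \frac1N\sum_{t=1}^NU_t\Big\},$$

and the right-hand side converges in probability to a number greater than 1.

Both infima are attained almost surely. Indeed, for fixed $N$ and $n\to\infty$, the observation with the largest input dominates the perturbation $\pm\psi_n$, so one of the two signs brings the criterion below its limit. With probability tending to one, training over $\Theta$ thus selects lag 1 and a weight vector different from the isolated point $\theta_*$.

## 5 Conclusion

We have proved the uniform convergence, weight consistency, and lag consistency results of SAFK without their mixing condition or their higher moment conditions. The uniform convergence holds in mean and over all real input weights $\gamma_k$. Uniformity over such unbounded sets is usually obtained from Vapnik–Chervonenkis theory (see Adams & Nobel, 2010, for ergodic data).

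The simplification comes from the architecture. Each neuron has one input $\xi$, so the derivative $\xi\phi'(\gamma\xi+b)$, although not uniformly bounded, has an integral over $\gamma$ that is bounded independently of $\xi$. The classical covering argument applies to more general criteria, but for the blocked network it can be replaced by the single inequality 3.2.
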